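\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{LIFT: A Distributed Hybrid Method for Convex Network Flow\\ in Sublinearly Many Rounds on Sparse Networks of Small Diameter}
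\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider network flow problems with separable convex costs, solved by the nodes of the network using $O(\log n)$-bit messages. The network has $n$ nodes, $m$ edges, and diameter $D$, and the problem data and the inverse accuracy are polynomially bounded. For general topologies, the best previous bounds that are free of condition numbers are at least linear in $n$, even for sparse networks with linear costs. We present LIFT (\underline{l}ocalized \underline{i}nterior \underline{f}low \underline{t}racking), a randomized hybrid method that mixes occasional dual Newton solves with many cheap gradient-type updates. With high probability it finishes in
\[
n^{o(1)}\sqrt m\,\big(n^{13/28}+n^{5/12}D^{1/6}+D\big)
\]
rounds, without smoothness or strong convexity. When $m=n^{1+o(1)}$, this is $n^{27/28+o(1)}$ for $D\le n^{2/7}$, and it is polynomially sublinear whenever $D\le n^{1/2-\Omega(1)}$. The same bound holds for exact directed maximum flow and minimum-cost flow with polynomially bounded integer data. The analysis shows that localization of electrical flows lets $\tO(\rho^{4/5})$ Newton solves, together with sparse broadcasts, do the work of $\rho$ interior point steps. We obtain no improvement on dense networks.
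\end{abstract}

\section{Introduction}

In a network flow problem, agents at the nodes of a graph choose flows on its edges to meet given supplies at minimum total cost. Each agent knows its own supply and the costs of its incident edges, and it talks only to its neighbors. The dual Hessian of this problem is a weighted Laplacian, so a dual Newton step involves the whole network.

Niu and Wei \cite{dish} proposed DISH, a hybrid method in which each edge takes either a gradient-type or a Newton-type update and the Laplacian is replaced by its diagonal. They proved a linear rate that depends on a condition number. Their experiments show a clear benefit from Newton-type updates, but their bounds do not reflect it.

At the other extreme, one can solve the Laplacian system to high accuracy at every iteration. One solve takes $n^{o(1)}(\sqrt n+D)$ rounds, which is nearly optimal \cite{forster}. Interior point methods use about $\sqrt n$ solves and have no polynomial dependence on the data \cite{ls,devos}. The product is at least $n$. On a sparse network with linear costs, that is no better than sending the entire instance to one node. This leads to the following question.

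\vskip4pt
\emph{Can a mixture of gradient-type and Newton-type updates solve network flow problems to high accuracy, independently of their conditioning, in polynomially fewer than $n$ rounds?}
\vskip4pt

We show that it can on sparse networks of diameter $n^{1/2-\Omega(1)}$. Our method, LIFT, mixes the two kinds of updates over time. It follows a central path with long steps, each worth $\sqrt\Delta$ ordinary steps, where $\Delta$ is a parameter.

Three observations make a long step affordable. First, the nonlinear correction to the Newton step is a vector of $\ell_1$ norm $O(\Delta)$, and it is the zero of a monotone operator. Second, this operator depends on the network through one matrix, and $\tO(T)$ solves determine every entry of that matrix to accuracy $1/T$. A generic random sketch gives only $1/\sqrt T$; the improvement comes from the localization of electrical flows \cite{srs}. Third, the remaining error has low effective rank in the geometry of the iterates, so the agents can learn it as they go. Taking $T\approx\Delta^{2/5}$, the agents complete the step with $\tO(\Delta^{2/5})$ solves. All other updates need only sparse broadcasts.

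\subsection{Related Works}

\noindent{\bf Distributed Network Flow.} Distributed Newton-type methods that approximate the inverse dual Hessian by local operations appear in \cite{woj,add,dish}. Their guarantees depend on the conditioning of the problem. In the CONGEST model, approximate maximum flow in undirected graphs takes $n^{o(1)}(\sqrt n+D)$ rounds, times a polynomial in the inverse accuracy \cite{gkklp}. Exact minimum-cost flow needs $\widetilde\Omega(\sqrt n+D)$ rounds, since it contains the shortest path problem \cite{dassarma}.

The closest results are those of Forster et al.\ \cite{forster} and de Vos \cite{devos}. The former solve minimum-cost flow with \emph{unit} capacities in $m^{3/7+o(1)}(\sqrt nD^{1/4}+D)$ rounds, which is faster than our bound for that case when $D$ is small. For polynomially bounded capacities, de Vos obtains $n^{1/2+o(1)}(\sqrt n+D)$ rounds by implementing the method of Lee and Sidford \cite{ls}. This is the best bound we know for general topologies. Better bounds hold for special ones, such as expanders and planar graphs \cite{devos,senge}.

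\vskip4pt
\noindent{\bf Interior Point Methods and Localization.} Sequential algorithms amortize the cost of interior point steps by sketching electrical flows and predicting which edges will change \cite{glp,amv}. They rely on dynamic Schur complements, whereas we use the Laplacian solver as a black box. Schild, Rao, and Srivastava \cite{srs} proved the localization theorem, and \cite{forster} already combined it with $\ell_1$ sketches for a different purpose. Our smoothing of the edge costs follows the entropic barrier of Bubeck and Eldan \cite{be}.

\vskip4pt
\noindent{\bf Minimax Optimization.} Our centering procedure is a Bregman proximal extragradient method \cite{ss,nem} applied to the Peaceman--Rachford form of the optimality conditions \cite{lm}. Karmarkar, O'Carroll, and Sidford \cite{kos1,kos2} showed that a matrix game with bounded entries can be solved with $\tO(\epsilon^{-2/3})$ matrix-vector products, which is optimal for deterministic methods up to logarithms \cite{ks}. We take from them the idea of learning a low-rank model and charging its updates to a weighted Frobenius norm. Our setting has a nonlinear operator and a limit on communication, so we give a separate analysis, based on a mirror map that only flattens over time.

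\subsection{Contributions}
All results are randomized and assume polynomially bounded data.
\begin{enumerate}
\item We solve separable convex network flow problems to inverse-polynomial accuracy in $n^{o(1)}\sqrt m(n^{13/28}+n^{5/12}D^{1/6}+D)$ rounds (Theorem~\ref{thm:main}).
\item We obtain the same bound for exact minimum-cost flow and maximum flow (Corollary~\ref{cor:exact}). To our knowledge, this is the first polynomially sublinear bound that covers polynomial capacities on all sparse networks of small diameter.
\item We prove a trade-off between the number of Newton solves and the remaining communication (Theorem~\ref{thm:tradeoff}).
\end{enumerate}

\subsection{Notation and Outline}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|A|$ for the entrywise absolute value of $A$. The notation $\tO(\cdot)$ hides powers of $\log n$. A \emph{word} has $O(\log n)$ bits. \emph{With high probability} means with probability at least $1-n^{-C}$ for any prescribed constant $C$. We assume that $n$ exceeds a large constant.

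Section~\ref{sec:problem} states the problem and the main result, and reduces them to a centering task. Section~\ref{sec:center} presents the centering procedure, and Section~\ref{sec:analysis} analyzes it. The appendix contains the deferred proofs and the treatment of rounding errors.

\section{A Hybrid Method for Distributed Network Flow}\label{sec:problem}

\subsection{Problem Formulation}
Let $E\in\RR^{n\times m}$ be the incidence matrix of a connected simple graph, with an arbitrary orientation. Let $D$ be the hop diameter of the undirected graph. We study
\begin{equation}\label{eq:nf}\tag{NF}
f^\star=\min_x\ \sum_e f_e(x_e)\quad\text{s.t. } Ex=\pi,\quad x_e\in I_e\text{ for all }e.
\end{equation}
An \emph{$\epsilon$-solution} is a vector $x$ with $x_e\in I_e$ for all $e$, $\|Ex-\pi\|_\infty\le\epsilon$, and $\sum_ef_e(x_e)\le f^\star+\epsilon$.

\begin{assumption}\label{ass:data}
Problem \eqref{eq:nf} is feasible. Each $I_e\subseteq[-U,U]$ is a closed interval, and $f_e$ is convex and $U$-Lipschitz on $I_e$. The numbers $U$ and $1/\epsilon$ are known and lie between $1$ and $n^{O(1)}$.
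\end{assumption}

This covers the strongly convex and smooth flow problem of \cite{dish} when its data are polynomially bounded, because its solution then lies in a box of polynomial size.

We use the CONGEST model \cite{peleg}. Nodes have distinct one-word identifiers and private randomness. In each round a node can send one word to each neighbor, and local computation is free. Node $i$ knows $\pi_i$, and both endpoints of $e$ know $f_e$ and $I_e$. One endpoint stores the $e$-th entry of every edge vector and acts on behalf of $e$. Over a breadth-first search tree, the network can broadcast any $k$ words, or compute and announce $k$ sums, in $O(D+k)$ rounds.

Our Newton-type operation is the following.

\begin{fact}[{\cite{forster}}]\label{fact:solver}
Let $L=E\Omega E^\intercal$, where $\Omega$ is diagonal with entries between $n^{-O(1)}$ and $n^{O(1)}$. Given $d\in\im E$ and $\zeta\ge n^{-O(1)}$, the network can compute $y$ with $\|y-L^+d\|_L\le\zeta\|L^+d\|_L$ in $n^{o(1)}(\sqrt n+D)$ rounds, with high probability.
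\end{fact}

We call one use of Fact~\ref{fact:solver} a \emph{solve}. Our main results are as follows.

\begin{theorem}[Convex Costs]\label{thm:main}
Under Assumption~\ref{ass:data}, LIFT computes an $\epsilon$-solution of \eqref{eq:nf} with high probability in
\begin{equation}\label{eq:main}
n^{o(1)}\sqrt m\,\big(n^{13/28}+n^{5/12}D^{1/6}+D\big)
\end{equation}
rounds.
\end{theorem}

\begin{corollary}[Exact Solutions]\label{cor:exact}
Suppose in addition that $\pi$ and the endpoints of the $I_e$ are integers, and that each $f_e$ is piecewise linear with integer slopes and breakpoints. Then an exact optimal flow can be computed within the bound \eqref{eq:main}, with high probability. The same holds for directed maximum flow with integer capacities at most $n^{O(1)}$.
\end{corollary}

\subsection{Following the Central Path}
We first replace the capacities by a penalty. Set $M=12mU^2/\epsilon$ and $\bar U=100mU$, and define the convex, $M$-Lipschitz function
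\[
\bar f_e(\xi)=f_e(\proj_{I_e}\xi)+M\dist(\xi,I_e).
\]
For $t>0$, let
\[
\varphi_{t,e}(\theta_e)=\log\int_{-\bar U}^{\bar U}\exp\big(\theta_e\xi-t\bar f_e(\xi)\big)\,d\xi .
\]
The first two derivatives of $\varphi_{t,e}$ are the mean and variance of a log-concave law. A \emph{state} is any vector $\theta\in\RR^m$. Its flow is $x_t(\theta)=(\varphi_{t,e}'(\theta_e))_e$. The \emph{center} $\theta_t$ is the state that satisfies
\[
\theta_t\in\im E^\intercal,\qquad Ex_t(\theta_t)=\pi .
\]
We measure the distance of a state from the center by
\begin{equation}\label{eq:upsilon}
\Upsilon_t(\theta)=\ip{\theta-\theta_t}{x_t(\theta)-x_t(\theta_t)}.
\end{equation}
Every edge contributes a nonnegative term to this sum.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass:data}, there is an absolute constant $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] The center exists and is unique. Its flow $x=x_t(\theta_t)$ satisfies $\sum_e\bar f_e(x_e)\le f^\star+m/t$.
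\item[(b)] For $t_0=1/(100mM\bar U)$, we have $\Upsilon_{t_0}(0)\le1/4$.
\item[(c)] If $1\le\Delta\le m$ and $\delta=\sqrt{\Delta/m}/(4C_1)$, then $\Upsilon_{(1+\delta)t}((1+\delta)\theta_t)\le\Delta/4$.
\item[(d)] If $t\le n^{O(1)}$ and $\Upsilon_t(\theta)\le m$, then $\|\theta\|_\infty\le n^{O(1)}$, every $\varphi''_{t,e}(\theta_e)$ lies between $n^{-O(1)}$ and $n^{O(1)}$, and $\|\theta-\theta_t\|_\infty\le n^{O(1)}\sqrt{\Upsilon_t(\theta)}$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:lift} follows the path with the step $\delta$ of part (c). It calls a procedure \textsc{Center}, which halves $\Upsilon_t$ whenever $\Upsilon_t\le\Delta$.

\begin{algorithm}[ht]
\caption{LIFT}\label{alg:lift}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Delta\in[1,m]$. Set $t=t_0$ and $\theta=0$.
\LOOP
\STATE Repeat $\theta\leftarrow\textsc{Center}(t,\theta,\Delta)$ for $\Theta(\log n)$ times.\label{line:center}
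\STATE If $t\ge4m/\epsilon$, return the projection of $x_t(\theta)$ onto $\prod_eI_e$.
\STATE Set $(t,\theta)\leftarrow(1+\delta)(t,\theta)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Centering as a Monotone Equation}
Fix $t$ and a starting state $\theta^0$. Let $x^0=x_t(\theta^0)$, $\omega_e=\varphi_{t,e}''(\theta_e^0)$, and $\Omega=\diag(\omega)$. We describe any other state $\theta$ by
\[
a=\Omega^{1/2}(\theta-\theta^0),\qquad b=\Omega^{-1/2}(x_t(\theta)-x^0),\qquad z=a+b .
\]
The map $\theta_e\mapsto z_e$ is an increasing bijection of $\RR$. So $z$ determines a state $\theta(z)$, and $a-b$ is a coordinatewise function $N(z)=(N_e(z_e))_e$ that each edge can evaluate.

\begin{lemma}\label{lem:edge}
Each $N_e$ is $1$-Lipschitz. Moreover, $|a_e|\le a_eb_e+\sqrt{a_eb_e}$ and $|N_e(z_e)|\le6a_eb_e$.
\end{lemma}

Let $L=E\Omega E^\intercal$, $P=\Omega^{1/2}E^\intercal L^+E\Omega^{1/2}$, and $R=2P-I$. The matrix $P$ is an orthogonal projection, so $R$ is symmetric and orthogonal. A product with $R$ costs one solve.

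Let $a^*,b^*,z^*$ describe the center, and put $v^*=N(z^*)$. The vector
\[
c=z^*-Rv^*=2(I-P)a^*+2Pb^*=-2(I-P)\Omega^{1/2}\theta^0+2\Omega^{1/2}E^\intercal L^+(\pi-Ex^0)
\]
can be computed with two solves. The choice $z=c$ is a Newton step, and $Rv^*$ is the nonlinear correction that it lacks. We look for $v^*$ as a zero of
\[
G(v)=v-N(Rv+c).
\]

\begin{lemma}\label{lem:vi}
We have $\|v^*\|_1\le6\Upsilon_t(\theta^0)$. For every $v\in\RR^m$,
\[
0\le2\,\Upsilon_t(\theta(Rv+c))\le\ip{G(v)}{v-v^*}.
\]
\end{lemma}

\section{\textsc{Center}: Gradient-Type Updates on a Learned Model}\label{sec:center}

Evaluating $G$ costs a solve. This section replaces $R$ by a model that is cheap to evaluate. We use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\log(1+6m\Delta),\qquad W=600\ell\Delta,\qquad T=\lceil W^{2/5}\rceil,\\
w_0=W/T^2,\qquad \beta=W/T,\qquad \sigma=W/T^{3/2},\qquad \tau=200\sigma .
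\end{gathered}
\end{equation}
They satisfy $\sigma\le T$ and $w_0\ge1/m$.

\subsection{The Sparse Part of the Model}
The following localization theorem is the source of our gain.

\begin{fact}[{\cite{srs}}]\label{fact:loc}
For every graph with positive edge weights $\omega$, the matrix $P$ satisfies $\big\|\,|P|\,\big\|=O(\log^2n)$.
\end{fact}

\begin{lemma}\label{lem:sparse}
With $\tO(T)$ solves and $\tO(D)$ further rounds, the network can construct a matrix $\widetilde R$ that has the following properties with high probability.
\begin{enumerate}
\item[(a)] $|\widetilde R_{ef}-R_{ef}|\le1/T$ for all edges $e,f$.
\item[(b)] Each edge $f$ holds $\tO(T)$ words such that, once they are broadcast, every edge $e$ knows $\widetilde R_{ef}$.
\end{enumerate}
\end{lemma}

We say that $f$ \emph{publishes} its column when it makes this broadcast.

\subsection{Scales and the Low-Rank Part of the Model}
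Each edge keeps a scale $w_e>0$, which never decreases. The scales define a separable mirror map $h$ with
\[
h_e'(s)=\sign(s)\log(1+|s|/w_e),\qquad h_e''(s)=\frac1{w_e+|s|}.
\]
Its Bregman divergence is $B(p,q)=h(p)-h(q)-\ip{\nabla h(q)}{p-q}$.

Let $F=\{e:w_e>w_0\}$, and let $I_F$ be the coordinate projection onto $F$. Put $\bar w_e=\max\{w_e,w_0\}$, and let $\bar v$ denote $v$ with each entry clipped to $[-4\bar w_e,4\bar w_e]$. The network also keeps a matrix $H$, stored as a sum of outer products of edge vectors. The model of $Rv$ is
\[
\widehat R(v)=\widetilde R(v-\bar v)+(\widetilde RI_F+H)\bar v .
\]
Its error is
\begin{equation}\label{eq:error}
Rv-\widehat R(v)=(R-\widetilde R)(v-\bar v)+S\diag(\bar w)^{-1/2}\bar v,
\qquad S=(R-\widetilde RI_F-H)\diag(\bar w)^{1/2}.
\end{equation}
Two operations maintain the model.

\vskip4pt
\emph{Learning.} Let $A=\diag(w)^{1/2}S$. Run $O(\log n)$ steps of the power method on $A^\intercal A$ from a random start. With high probability this gives a unit vector $q$ with $\|Aq\|\ge\|A\|/2$. If $\|Aq\|\le\sigma/2$, stop. Otherwise add $(Sq)(\diag(\bar w)^{-1/2}q)^\intercal$ to $H$ and repeat. Each addition replaces $S$ by $S(I-qq^\intercal)$.

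\vskip4pt
\emph{Resetting.} Given a vector $u$, every edge $e$ with $|u_e|>2w_e$ sets $w_e\leftarrow|u_e|$. If the new scale exceeds $w_0$, the edge also sets column $e$ of $H$ to zero. It does this locally, by erasing its entry in the right factor of each outer product. An edge publishes its column when it enters $F$.

\subsection{The Procedure}
Each iteration starts from a point $u$ and works in the trust region $\cB=\{v:B(v,u)\le\beta\}$. One solve gives $Ru$, and we set
\[
\hat z(v)=Ru+c+\widehat R(v)-\widehat R(u).
\]
The gradient-type update is
\begin{equation}\label{eq:gamma}
\Gamma(v)=\argmin_{p\in\cB}\Big\{\tfrac12\|p-N(\hat z(v))\|^2+\tau B(p,u)\Big\}.
\end{equation}
It uses no solve. By the KKT conditions, a fixed point $v$ of $\Gamma$ has a multiplier $\tau'\ge\tau$ such that
\begin{equation}\label{eq:kkt}
v-N(\hat z(v))+\tau'\big(\nabla h(v)-\nabla h(u)\big)=0,
\qquad\text{and}\qquad \tau'=\tau\ \text{ or }\ B(v,u)=\beta .
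\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Center}$(t,\theta^0,\Delta)$}\label{alg:center}
\begin{algorithmic}[1]
\STATE Compute $c$ and $\widetilde R$. Set $u=0$, $H=0$, and $w_e=1/m$ for all $e$.
\WHILE{fewer than $J=\lceil12\tau\ell\rceil$ vectors have been recorded}
\STATE Run the learning operation, and compute $Ru$.\label{line:learn}
\STATE Iterate $\Gamma$ from $u$ to find $(v,\tau')$ satisfying \eqref{eq:kkt}.\label{line:inner}
\STATE Compute $z=Rv+c$ and $G(v)$. If $\tau'=\tau$, record $z$.
\STATE Define $u^+$ by $\nabla h(u^+)=\nabla h(u)-G(v)/\tau'$.
\STATE Set $u\leftarrow u^+$, and run the resetting operation.
\ENDWHILE
\STATE Return $\theta(z^{\rm med})$, where $z^{\rm med}$ is a coordinatewise median of the recorded vectors.
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}\label{sec:analysis}

\subsection{Convergence of \textsc{Center}}

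\begin{theorem}[Centering]\label{thm:center}
Let Assumption~\ref{ass:data} hold, and fix a constant $C$. Suppose that $1\le\Delta\le m$, $t\le n^{O(1)}$, and $\Upsilon_t(\theta^0)\le\Delta$. With high probability, Algorithm~\ref{alg:center} returns a state $\theta$ with
\[
\Upsilon_t(\theta)\le\tfrac12\Upsilon_t(\theta^0)+n^{-C},
\]
using $\tO(\Delta^{2/5})$ solves and $\tO(\Delta^{9/5}+\Delta D)$ further rounds.
\end{theorem}

\begin{proof}
We condition on the success of all randomized subroutines. We argue in exact arithmetic here, and Appendix~\ref{app:precision} accounts for rounding.

Define the \emph{mass} as the sum of the initial scales and of all values assigned by resets so far. It is at least $\sum_ew_e$. We prove by induction that, at the start of every iteration,
\begin{equation}\label{eq:inv}
\text{the mass is at most }W,\qquad |u_e|\le2w_e\ \text{ for all }e .
\end{equation}
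Both hold initially, and resetting enforces the second. Steps 1--3 treat one iteration under \eqref{eq:inv}. Step 4 closes the induction, and Step 5 completes the proof.

\vskip4pt
\emph{Step 1: The Cost of Learning.} Each row of $S$ starts with a small norm and grows only through resets. This limits how often the model can be updated.

\begin{proposition}\label{prop:learn}
As long as \eqref{eq:inv} holds, at most $8T$ outer products are added to $H$ in total. After Line~\ref{line:learn}, we have $\|\diag(w)^{1/2}S\|\le\sigma$, and every row of $S$ has squared norm at most $2W/T^2$.
\end{proposition}

\emph{Step 2: Accuracy on the Trust Region.} For two vectors $v,v'$, define
\[
\mu_e(v,v')=w_e+\max\{|v_e|,|v_e'|\},\qquad Q(v,v')=\sum_e\frac{(v_e-v_e')^2}{\mu_e(v,v')} .
\]
Since $h_e''\ge1/\mu_e(v,v')$ between $v_e$ and $v_e'$,
\begin{equation}\label{eq:Q}
Q(v,v')\le2B(v,v'),\qquad Q(v,v')\le\ip{\nabla h(v)-\nabla h(v')}{v-v'} .
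\end{equation}
A point of $\cB$ can exceed the scales by large factors, but only on a set of total size $O(\beta)$ in $\ell_1$. On that set, the entrywise accuracy of $\widetilde R$ is enough.

\begin{proposition}\label{prop:model}
Let $v,v',p,p'\in\cB$ and $r=R(v-v')-\widehat R(v)+\widehat R(v')$. Then
\begin{equation}\label{eq:excess}
\sum_{e:\,|v_e|>4w_e}|v_e|\le10\beta,\qquad \max_e\mu_e(p,p')\le25W,
\end{equation}
and
\begin{equation}\label{eq:model}
\|r\|_\infty\le14\sigma\sqrt{Q(v,v')/\beta},\qquad
\sum_e\mu_e(p,p')\,r_e^2\le\frac{\tau^2}4\,Q(v,v').
\end{equation}
\end{proposition}

This makes the gradient-type updates converge.

\begin{proposition}\label{prop:inner}
Let $\Psi(v,v')=\|v-v'\|^2+\frac\tau2Q(v,v')$. For all $v,v'\in\cB$,
\[
\Psi(\Gamma(v),\Gamma(v'))\le\Psi(v,v')/(1+T^{-3/2}).
\]
Consequently $\Gamma$ has a unique fixed point, and $\tO(T^{3/2})$ updates find it to any inverse-polynomial accuracy.
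\end{proposition}

\emph{Step 3: Progress in One Iteration.} Let $g=N(\hat z(v))-N(Rv+c)$. By \eqref{eq:kkt} and the definition of $u^+$,
\[
\nabla h(u^+)=\nabla h(v)-g/\tau'.
\]
Since $N_e$ is $1$-Lipschitz, $|g_e|\le|r_e|$, where $r$ is the vector of Proposition~\ref{prop:model} with $v'=u$. We have $Q(v,u)\le2\beta$, so $\|g\|_\infty/\tau'\le1/10$.

The conjugate of $h_e$ has second derivative $w_e\exp|\xi|$ at $\xi$, which equals $w_e+|v_e|$ at $\xi=h_e'(v_e)$. Writing $B(v,u^+)$ as a Bregman divergence of the conjugate, and using \eqref{eq:model} and \eqref{eq:Q}, we get
\[
B(v,u^+)\le\frac{\exp(1/10)}{2\tau^2}\sum_e(w_e+|v_e|)\,g_e^2
\le\frac{\exp(1/10)}8\,Q(v,u)\le\frac12B(v,u).
\]
The definition of $B$ gives the identity
\[
\ip{\nabla h(u)-\nabla h(u^+)}{v-v^*}=B(v^*,u)-B(v^*,u^+)-B(v,u)+B(v,u^+).
\]
Combining these with Lemma~\ref{lem:vi} yields
\begin{equation}\label{eq:progress}
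B(v^*,u^+)\le B(v^*,u)-\frac2{\tau'}\,\Upsilon_t(\theta(z))-\frac12B(v,u).
\end{equation}

\emph{Step 4: Bounding the Mass.} We use $B(v^*,u)$, with the current scales, as a Lyapunov function. By Lemma~\ref{lem:vi}, its initial value satisfies
\begin{equation}\label{eq:B0}
B_0\le\sum_e|v_e^*|\log(1+m|v_e^*|)\le6\ell\,\Upsilon_t(\theta^0)\le W/100 .
\end{equation}
The contribution of edge $e$ is the integral of $|s-v_e^*|/(w_e+|s|)$ over the interval between $v_e^*$ and $u_e$. Hence a reset never increases the Lyapunov function.

Consider a reset with $|u_e|\ge4|v_e^*|$. The interval then contains every $s$ between $u_e/2$ and $u_e$. For such $s$, the old scale $w_e<|u_e|/2$ gives
\[
|s-v_e^*|\ge\frac{|u_e|}4,\qquad
\frac1{w_e+|s|}-\frac1{|u_e|+|s|}\ge\frac1{6|u_e|}.
\]
So this reset lowers the Lyapunov function by at least $|u_e|/48$. By \eqref{eq:progress}, resets of this kind add at most $48B_0$ to the mass.

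The other resets of $e$ assign values below $4|v_e^*|$, and each value is more than twice the previous one. They add at most $8|v_e^*|$. The mass is therefore at most
\[
1+48B_0+8\|v^*\|_1\le337\,\ell\Delta<W,
\]
which proves \eqref{eq:inv} for the next iteration.

\vskip4pt
\emph{Step 5: Accuracy and Communication.} An iteration that records nothing has $B(v,u)=\beta$. By \eqref{eq:progress} and \eqref{eq:B0}, there are at most $2B_0/\beta\le T/50$ such iterations. So there are $\tO(T)$ iterations in all.

Summing \eqref{eq:progress} over the recorded vectors $z^1,\dots,z^J$ gives $\sum_j\Upsilon_t(\theta(z^j))\le\tau B_0/2$. The term of edge $e$ in \eqref{eq:upsilon} increases as $z_e$ moves away from $z_e^*$ in either direction. Its value at $z_e^{\rm med}$ is thus at most its value at half of the $z_e^j$, and so at most twice its average. It follows that
\[
\Upsilon_t(\theta(z^{\rm med}))\le\frac{\tau B_0}J\le\frac12\Upsilon_t(\theta^0).
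\]

We now count communication. By \eqref{eq:inv}, $|F|\le W/w_0=T^2$, so publishing the columns in $F$ takes $\tO(T^3)$ words in total. A product with $S$ or $S^\intercal$ needs one solve, $|F|$ broadcasts or sums for $\widetilde RI_F$, and $O(T)$ sums for $H$. By Proposition~\ref{prop:learn} there are $\tO(T)$ such products. Thus everything outside Line~\ref{line:inner} uses $\tO(T)$ solves and $\tO(T^3+TD)$ further rounds.

To evaluate $\widehat R(v)$ for $v\in\cB$, we apply $\widetilde R$ to $v-\bar v+I_F\bar v$. This vector is supported on $F$ and on the edges outside $F$ with $|v_e|>4w_0$. By \eqref{eq:excess}, there are at most $10\beta/(4w_0)=5T/2$ edges of the second kind. They publish their columns, and the nonzero entries are broadcast. Applying $H$ takes $O(T)$ sums.

For a given multiplier, problem \eqref{eq:gamma} separates over the edges, and bisection finds the multiplier with $O(\log n)$ successive sums. One update therefore costs $\tO(T^2+D)$ rounds. By Proposition~\ref{prop:inner} there are $\tO(T^{5/2})$ updates. Substituting $T=\tO(\Delta^{2/5})$ gives the stated bounds.
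\end{proof}

\begin{remark}
The exponent $2/5$ comes from the following balance. If $\widetilde R$ has entrywise error $\eta$, then the numbers of iterations and of learned directions balance at about $(\eta\Delta)^{2/3}$. A generic sketch from $T$ solves has $\eta\approx T^{-1/2}$, which leads to $T\approx\Delta^{1/2}$, the cost of ordinary short steps. Localization gives $\eta\approx T^{-1}$, and hence $T\approx\Delta^{2/5}$.
\end{remark}

\subsection{Round Complexity of LIFT}

\begin{theorem}[Trade-Off]\label{thm:tradeoff}
Under Assumption~\ref{ass:data}, for any $\Delta\in[1,m]$, Algorithm~\ref{alg:lift} returns an $\epsilon$-solution with high probability. It uses
\[
\tO\big(\sqrt m\,\Delta^{-1/10}\big)\text{ solves}
\qquad\text{and}\qquad
\tO\big(\sqrt m\,(\Delta^{13/10}+\Delta^{1/2}D)\big)\text{ further rounds.}
\]
\end{theorem}

\begin{proof}
We claim that $\Upsilon_t(\theta)\le\Delta$ whenever Line~\ref{line:center} begins. This holds initially by Lemma~\ref{lem:path}(b). Theorem~\ref{thm:center} and Lemma~\ref{lem:path}(d) show that the line ends with $\|\theta-\theta_t\|_\infty\le n^{-C}$, for a constant $C$ of our choice. Since $\varphi''_{t,e}\le\bar U^2$, each function $\Upsilon_t$ is $n^{O(1)}$-Lipschitz on polynomially bounded states. Lemma~\ref{lem:path}(c) then gives the claim for the next value of $t$.

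The loop runs $O(\delta^{-1}\log n)=\tO(\sqrt{m/\Delta})$ times. Multiplying by the costs in Theorem~\ref{thm:center} gives the two bounds.

At the final $t$, let $x=x_t(\theta_t)$. Lemma~\ref{lem:path}(a) gives
\[
\sum_ef_e(\proj_{I_e}x_e)+M\sum_e\dist(x_e,I_e)\le f^\star+\epsilon/4 .
\]
The first sum is at least $f^\star-2mU^2$, so $\sum_e\dist(x_e,I_e)\le\epsilon/4$. Hence the projection of $x$ is an $(\epsilon/4)$-solution. The output differs from it by at most $\bar U^2n^{-C}$ on each edge, so it is an $\epsilon$-solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $D\ge\sqrt n$, take $\Delta=1$. Otherwise take
\[
\Delta=\min\big\{n^{5/14},\,(\sqrt n/D)^{5/3}\big\},
\]
for which a constant-factor estimate of $D$ suffices. Then $\Delta^{13/10}$ and $\Delta^{1/2}D$ are both at most
\[
\Delta^{-1/10}\sqrt n=\max\{n^{13/28},\,n^{5/12}D^{1/6}\}.
\]
Theorem~\ref{thm:tradeoff} and Fact~\ref{fact:solver} now give \eqref{eq:main}.
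\end{proof}

\begin{remark}
For $D\le n^{2/7}$, the bound \eqref{eq:main} is polynomially sublinear as long as $m\le n^{15/14-\Omega(1)}$. For linear costs on denser networks, the bound of \cite{devos} is at least as good up to an $n^{o(1)}$ factor.
\end{remark}

\section{Conclusions}
On sparse networks of small diameter, mixing Newton solves with gradient-type updates solves convex network flow problems with polynomially bounded data in polynomially sublinear time. Three questions remain open. The first is to extend the result to dense networks, which seems to require long steps along the weighted central path of \cite{ls}. The second is to narrow the gap between $n^{27/28}$ and the $\widetilde\Omega(\sqrt n)$ lower bound. The third is to remove the randomization.

\begin{thebibliography}{99}\small
\bibitem{amv} K. Axiotis, A. M\k{a}dry, and A. Vladu, ``Faster sparse minimum cost flow by electrical flow localization,'' \emph{FOCS}, 2021.
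\bibitem{borell} C. Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, 1974.
\bibitem{be} S. Bubeck and R. Eldan, ``The entropic barrier: a simple and optimal universal self-concordant barrier,'' \emph{COLT}, 2015.
\bibitem{cm} G. Cormode and S. Muthukrishnan, ``An improved data stream summary: the count-min sketch and its applications,'' \emph{J. Algorithms}, 2005.
\bibitem{ds} S. Daitch and D. Spielman, ``Faster approximate lossy generalized flow via interior point algorithms,'' \emph{STOC}, 2008.
\bibitem{dassarma} A. Das Sarma et al., ``Distributed verification and hardness of distributed approximation,'' \emph{SIAM J. Comput.}, 2012.
\bibitem{devos} T. de Vos, ``Minimum cost flow in the CONGEST model,'' \emph{SIROCCO}, 2023.
\bibitem{forster} S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye, ``Minor sparsifiers and the distributed Laplacian paradigm,'' \emph{FOCS}, 2021.
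\bibitem{fmw} M. Fradelizi, M. Madiman, and L. Wang, ``Optimal concentration of information content for log-concave densities,'' \emph{High Dimensional Probability VII}, 2016.
\bibitem{glp} Y. Gao, Y. P. Liu, and R. Peng, ``Fully dynamic electrical flows: sparse maxflow faster than Goldberg--Rao,'' \emph{FOCS}, 2021.
\bibitem{gkklp} M. Ghaffari, A. Karrenbauer, F. Kuhn, C. Lenzen, and B. Patt-Shamir, ``Near-optimal distributed maximum flow,'' \emph{SIAM J. Comput.}, 2018.
\bibitem{indyk} P. Indyk, ``Stable distributions, pseudorandom generators, embeddings, and data stream computation,'' \emph{J. ACM}, 2006.
\bibitem{kos1} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving zero-sum games with fewer matrix-vector products,'' \emph{FOCS}, 2025.
\bibitem{kos2} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' 2026.
\bibitem{ks} G. Kornowski and O. Shamir, ``The oracle complexity of simplex-based matrix games,'' arXiv:2412.06990.
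\bibitem{ls} Y. T. Lee and A. Sidford, ``Solving linear programs with $\tO(\sqrt{\mathrm{rank}})$ linear system solves,'' arXiv:1910.08033.
\bibitem{lm} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{nem} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, 2004.
\bibitem{dish} X. Niu and E. Wei, ``DISH: a distributed hybrid optimization method leveraging system heterogeneity,'' arXiv:2212.02638.
\bibitem{peleg} D. Peleg, \emph{Distributed Computing: A Locality-Sensitive Approach}, SIAM, 2000.
\bibitem{srs} A. Schild, S. Rao, and N. Srivastava, ``Localization of electrical flows,'' \emph{SODA}, 2018.
\bibitem{senge} S. Senge, ``Exact shortest paths and maximum flow in planar networks in the CONGEST model,'' arXiv:2611.02256.
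\bibitem{ss} M. Solodov and B. Svaiter, ``An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions,'' \emph{Math. Oper. Res.}, 2000.
\bibitem{woj} E. Wei, A. Ozdaglar, and A. Jadbabaie, ``A distributed Newton method for network utility maximization,'' \emph{IEEE Trans. Autom. Control}, 2013.
\bibitem{add} M. Zargham, A. Ribeiro, A. Ozdaglar, and A. Jadbabaie, ``Accelerated dual descent for network flow optimization,'' \emph{IEEE Trans. Autom. Control}, 2014.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:problem}}

We use three known bounds. Let $X$ be a real random variable with density proportional to $\exp(-V)$, where $V$ is convex, and let $\omega=\Var X$. Then
\begin{equation}\label{eq:lc}
|\EE(X-\EE X)^3|\le2\omega^{3/2},\qquad \Var V(X)\le1,\qquad \EE(X-\EE X)^4\le K_4\omega^2,
\end{equation}
where $K_4$ is an absolute constant. See \cite{be}, \cite{fmw}, and \cite{borell}, respectively.

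\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Drop the index $e$ and let $g=db/da$, so that $g(0)=1$. The first bound in \eqref{eq:lc} gives $|dg/da|\le2g^{3/2}$. Hence $|dg^{-1/2}/da|\le1$ and $|dg^{1/2}/db|\le1$, and so
\[
(1+|a|)^{-2}\le g\le(1+|b|)^2.
\]
Integrating gives $|b|\ge|a|/(1+|a|)$ and $|a|\ge|b|/(1+|b|)$.

The numbers $a$ and $b$ have the same sign. With $s=\max\{|a|,|b|\}$, we get $ab\ge s^2/(1+s)$. This implies $s\le ab+\sqrt{ab}$. Since $s\ge|z|/2$, it also implies $ab\ge\min\{z^2,|z|\}/6$.

Finally, $N'=(1-g)/(1+g)$, so $|N'|=\tanh(|\log g|/2)\le\min\{1,|z|\}$. Thus $N$ is $1$-Lipschitz and $|N(z)|\le\min\{z^2,|z|\}\le6ab$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $x^\star$ solve \eqref{eq:nf}. For a state $\theta$ and an edge $e$, put $V(\xi)=t\bar f_e(\xi)-\theta_e\xi$. Let $\EE_s$ refer to the density proportional to $\exp(-sV)$ on $[-\bar U,\bar U]$.

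(a) By \eqref{eq:lc}, $\frac d{ds}\EE_sV=-\Var_sV\ge-s^{-2}$. Also $\EE_sV\to\min V$ as $s\to\infty$. With Jensen's inequality, the flow $x=x_t(\theta)$ therefore satisfies
\begin{equation}\label{eq:mean}
V(x_e)\le\EE_1V\le\min_{|\xi|\le\bar U}V(\xi)+1 .
\end{equation}
Taking $\xi=\bar U\sign\theta_e$ and summing over the edges gives
\[
\ip{\theta}{x-x^\star}\ge(\bar U-U)\|\theta\|_1-m(2\bar UtM+1).
\]
The left side is the radial derivative of the strictly convex function $\sum_e\varphi_{t,e}(\theta_e)-\ip{x^\star}\theta$. So this function has a unique minimizer on $\im E^\intercal$, and its optimality condition is the definition of the center.

At the center the left side vanishes, so
\begin{equation}\label{eq:bounded}
\|\theta_t\|_1\le m(4tM+1).
\end{equation}
Summing \eqref{eq:mean} with $\xi=x_e^\star$ gives the bound on the cost.

\vskip4pt
For (b) and (c), we first prove a claim. \emph{Suppose that $\theta^0\in\im E^\intercal$, and that some $x'$ with $Ex'=\pi$ satisfies $|x_e'-x_e^0|\le\eta\sqrt{\omega_e}$ for all $e$, where $\eta\le1/2$. Then $\Upsilon:=\Upsilon_t(\theta^0)\le4m\eta^2$.}

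Indeed, $\theta_t-\theta^0$ is orthogonal to $x_t(\theta_t)-x'$, and $\Upsilon=\sum_ea_e^*b_e^*$. Lemma~\ref{lem:edge} then gives
\[
\Upsilon=\ip{\theta_t-\theta^0}{x'-x^0}\le\eta\|a^*\|_1\le\eta\big(\Upsilon+\sqrt{m\Upsilon}\big),
\]
and the claim follows.

\vskip4pt
(b) At $t=t_0$ and $\theta^0=0$, each density is within a factor $\exp(1/(50m))$ of uniform. So $|x_e^0|\le\bar U/(25m)$ and $\sqrt{\omega_e}\ge\bar U/2$. Apply the claim with $x'=x^\star$ and $\eta=1/(10m)$.

\vskip4pt
(c) Take $\theta=\theta_t$. Let $x(s)$ and $\omega(s)$ be the mean and variance under $\EE_s$; they belong to the state $s\theta_t$ at parameter $st$. For $s\ge1$, \eqref{eq:lc} gives
\[
|x'(s)|=|\Cov_s(X,V)|\le\sqrt{\omega(s)},\qquad
|\omega'(s)|=|\Cov_s((X-x(s))^2,V)|\le\sqrt{K_4}\,\omega(s).
\]
With $C_1=\exp(\sqrt{K_4}/2)$, we get $|x(1+\delta)-x(1)|\le C_1\delta\sqrt{\omega(1+\delta)}$. Apply the claim at parameter $(1+\delta)t$, with the feasible flow $x_t(\theta_t)$ and $\eta=\sqrt{\Delta/m}/4$.

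\vskip4pt
(d) For any state, $V$ is $\lambda$-Lipschitz with $\lambda=1+|\theta_e|+tM$. The density is thus within a constant factor of its maximum on an interval of length $1/\lambda$, so it is $O(\lambda)$ everywhere. Hence
\[
\Omega(\lambda^{-2})\le\varphi_{t,e}''(\theta_e)\le\bar U^2.
\]
By \eqref{eq:bounded}, the second derivatives at the center are at least $n^{-O(1)}$. Lemma~\ref{lem:edge}, with the center as the starting state, gives $\|\theta-\theta_t\|_\infty\le n^{O(1)}\sqrt{\Upsilon_t(\theta)}$. The other assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vi}]
The first bound follows from Lemma~\ref{lem:edge} and $\Upsilon_t(\theta^0)=\sum_ea_e^*b_e^*$. For the second, let $z=Rv+c$. Then $\|z-z^*\|=\|v-v^*\|$ and $N(z)=v-G(v)$, so
\[
4\Upsilon_t(\theta(z))=4\ip{a-a^*}{b-b^*}=\|z-z^*\|^2-\|N(z)-v^*\|^2=2\ip{G(v)}{v-v^*}-\|G(v)\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
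We perturb the costs and round, as in \cite{ds}. Take $U$ to be an integer, and let $k=2mUn^C$ for an integer $C$. Replace $f_e(\xi)$ by $(2mUk+1)f_e(\xi)+r_e\xi$, where the $r_e$ are independent and uniform in $\{1,\dots,k\}$. Every optimal integer flow for the new costs is optimal for the old ones.

Fix all perturbations except $r_e$. The optimal value over integer flows is a concave function of $r_e$ with integer slopes in $[-U,U]$, so it has at most $2U$ breakpoints. Away from them, all optimal integer flows agree on $e$. Hence the optimal integer flow $x^\star$ is unique with probability at least $1-n^{-C}$. Every other feasible integer flow then costs at least one more.

Let $U'\le n^{O(1)}$ be the new Lipschitz constant, and compute an $\epsilon$-solution $x$. Decompose $x^\star-x$ into paths and cycles that agree with it in sign. The paths carry at most $n\epsilon$ units in total. Adding them to $x$ gives a feasible flow $x'$, whose cost exceeds that of $x^\star$ by at most $\epsilon'=\epsilon(1+mnU')$.

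By total unimodularity, $x'$ is a convex combination of feasible integer flows between $\lfloor x'\rfloor$ and $\lceil x'\rceil$. The cost is affine on this box, so $x^\star$ has weight at least $1-\epsilon'$ in the combination. Therefore $\|x-x^\star\|_\infty\le n\epsilon+2U\epsilon'$. For a small inverse-polynomial $\epsilon$, rounding each $x_e$ gives $x^\star$.

For maximum flow, use binary search on the flow value. Stop each run at the time bound, and check its rounded output for feasibility in $O(D)$ rounds.
\end{proof}

\section{Proofs in Sections~\ref{sec:center} and~\ref{sec:analysis}}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By Fact~\ref{fact:loc}, $\|\,|R|\,\|\le\gamma$ for a known $\gamma=O(\log^2n)$. Individual rows may still have large $\ell_1$ norm, so we work in phases. Let $Z$ be the set of unfinished edges, which initially contains all edges. For $e\in Z$, let $r^e$ be row $e$ of $R$ with the entries outside $Z$ set to zero.

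Since $\sum_{e\in Z}\|r^e\|_1\le\gamma|Z|$, at least half of these rows have $\|r^e\|_1\le2\gamma$. For any vector $g$ supported on $Z$, one solve gives $\ip{r^e}g$ to every $e\in Z$.

First take $O(\log n)$ vectors $g$ with independent Cauchy entries \cite{indyk}. With high probability, the median of $|\ip{r^e}g|$ is within a factor $3/2$ of $\|r^e\|_1$. An edge \emph{finishes} in this phase if its median is at most $4\gamma$. At least half of $Z$ finishes, and every finishing edge has $\|r^e\|_1\le8\gamma$.

Next we estimate the entries, as in \cite{cm}. Label edges by pairs of node identifiers. Broadcast a pairwise independent hash function from labels to $\lceil256\gamma T\rceil$ buckets, and apply $R$ to the indicator of each bucket within $Z$. For any label $f$, a finishing edge $e$ estimates $r_f^e$ by the sum in the bucket of $f$. Here $r_f^e=0$ for unused labels.

The expected absolute error is at most $1/(32T)$, so it exceeds $1/(8T)$ with probability at most $1/4$. Taking medians over $O(\log n)$ repetitions makes all errors at most $1/(4T)$ with high probability. The edge $e$ lists the estimates of magnitude above $1/(2T)$ and treats the rest as zero. This describes $r^e$ with entrywise error below $1/T$. Each listed entry has true magnitude at least $1/(4T)$, so the list has at most $32\gamma T$ entries.

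There are $O(\log m)$ phases. If $e$ finishes no later than $f$, define $\widetilde R_{ef}$ from the list of $e$. Otherwise define it from the list of $f$, using the symmetry of $R$. This gives (a). For (b), edge $f$ broadcasts its label, its phase number, and its list.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Initially $F=\emptyset$ and $S=\sqrt{w_0}R$, so each row of $S$ has squared norm $w_0=W/T^2$. A reset of edge $f$ leaves $S$ unchanged if the new scale is at most $w_0$. Otherwise it replaces column $f$ by $\sqrt{w_f}$ times column $f$ of $R-\widetilde R$. This increases each squared row norm by at most $w_f/T^2$. By \eqref{eq:inv}, the initial value and all increases add up to at most $2W/T^2$ in each row.

A learning update decreases the squared norm of row $e$ by exactly $(Sq)_e^2$. This proves the bound on the rows. It also shows that the sum of $(Sq)_e^2$ over all updates is at most $2W/T^2$ for each $e$.

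Every update has $\sum_ew_e(Sq)_e^2>\sigma^2/4$. The scales never decrease and their sum is at most $W$. So the number of updates is at most
\[
\frac{W\cdot2W/T^2}{\sigma^2/4}=8T.
\]
When learning stops, $\|A\|\le2\|Aq\|\le\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
If $|v_e|>4w_e$, then $|u_e|\le|v_e|/2$ and $\mu_e(v,u)\le5|v_e|/4$. So edge $e$ contributes at least $|v_e|/5$ to $Q(v,u)\le2\beta$. This proves the first part of \eqref{eq:excess}.

For $p,p'\in\cB$, let $X(p,p')=\{e:\max\{|p_e|,|p_e'|\}>4w_e\}$. Then
\begin{equation}\label{eq:X}
\mu_e(p,p')\le5w_e\ \text{ for }e\notin X(p,p'),\qquad
\sum_{e\in X(p,p')}\mu_e(p,p')\le25\beta ,
\end{equation}
which gives the second part.

Write $Q=Q(v,v')$ and $d=v-v'$, and split $d=d^1+d^2$ with $d^1=\bar v-\bar v'$. Both parts are at most $|d|$ in each coordinate. The vector $d^2$ is supported on $X(v,v')$, so Cauchy--Schwarz and \eqref{eq:X} give $\|d^2\|_1\le5\sqrt{\beta Q}$.

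We next show that $\sum_e(d_e^1)^2/\bar w_e\le36Q$, edge by edge. Let $s=\max\{|v_e|,|v_e'|\}$. If $s\le8\bar w_e$, then $\mu_e(v,v')\le9\bar w_e$, and the bound is immediate. If $s>8\bar w_e$ and $d_e^1\ne0$, then $|d_e|\ge s-4\bar w_e\ge s/2$. In that case edge $e$ contributes at least $2s/9\ge16\bar w_e/9$ to $Q$, while $(d_e^1)^2/\bar w_e\le64\bar w_e$.

By \eqref{eq:error}, $r=(R-\widetilde R)d^2+S\diag(\bar w)^{-1/2}d^1$. Lemma~\ref{lem:sparse}(a) and Proposition~\ref{prop:learn} give
\begin{align*}
\|r\|_\infty&\le\frac{5\sqrt{\beta Q}}T+\frac{6\sqrt{2WQ}}T\le\frac{14\sqrt{WQ}}T=14\sigma\sqrt{Q/\beta},\\
\Big(\sum_ew_er_e^2\Big)^{1/2}&\le\frac{5\sqrt{W\beta Q}}T+6\sigma\sqrt Q=11\sigma\sqrt Q .
\end{align*}
Finally, \eqref{eq:X} yields
\[
\sum_e\mu_e(p,p')r_e^2\le(5\cdot11^2+25\cdot14^2)\,\sigma^2Q\le(100\sigma)^2Q=\frac{\tau^2}4Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
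Let $p=\Gamma(v)$ and $p'=\Gamma(v')$, and let $r$ be as in Proposition~\ref{prop:model}. Then $\hat z(v)-\hat z(v')=R(v-v')-r$. Add the optimality conditions of the two problems \eqref{eq:gamma}. Using \eqref{eq:Q}, the Lipschitz property of each $N_e$, and \eqref{eq:model}, we get
\begin{align*}
\|p-p'\|^2+\tau Q(p,p')
&\le\ip{N(\hat z(v))-N(\hat z(v'))}{p-p'}\\
&\le\|v-v'\|\,\|p-p'\|+\sum_e|r_e|\,|p_e-p_e'|\\
&\le\|v-v'\|\,\|p-p'\|+\frac\tau2\sqrt{Q(v,v')\,Q(p,p')} .
\end{align*}
Applying the arithmetic--geometric mean inequality to both products gives
\[
\Psi(p,p')+\tau Q(p,p')\le\Psi(v,v').
\]
By \eqref{eq:excess}, $\Psi(p,p')\le(25W+\tau/2)Q(p,p')\le T^{3/2}\tau Q(p,p')$. This proves the contraction.

The map $\Gamma$ is continuous on the compact convex set $\cB$, so it has a fixed point. Uniqueness and the rate follow from the contraction, since $\Psi\le n^{O(1)}$ on $\cB\times\cB$.
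\end{proof}

\section{Finite Precision}\label{app:precision}

Let $\zeta=n^{-C'}$ for a large constant $C'$. In this appendix, the exponents in $n^{O(1)}$ do not depend on $C'$.

All quantities in Algorithm~\ref{alg:center} are polynomially bounded. For $\omega$ and $1/\omega$ this is Lemma~\ref{lem:path}(d), so Fact~\ref{fact:solver} applies. For $u$, $w$, $v$, and $H$ it follows from \eqref{eq:inv}, \eqref{eq:excess}, and Proposition~\ref{prop:learn}. If $\tau'>\tau$, pairing \eqref{eq:kkt} with $v-u$ gives $\tau'\beta\le n^{O(1)}$. The Cauchy variables are polynomially bounded with high probability. Hence $c$, every product with $R$, and every transmitted value can be computed to accuracy $\zeta$ using single words. These errors enter the analysis additively, as follows.

\vskip4pt
\emph{The sparse model.} The thresholds in the proof of Lemma~\ref{lem:sparse} have constant-factor slack, so the lemma is unaffected.

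\vskip4pt
\emph{Learning.} The power method needs to succeed only when $\|A\|>\sigma$. The component of its normalized iterate along a top eigenvector starts at $n^{-O(1)}$ or more. It grows by a constant factor in every step with $\|Aq\|\le\frac23\|A\|$, even with errors $n^{O(1)}\zeta$. So the best of $O(\log n)$ iterates has the required quality. An inexact product $Sq$ changes each squared row norm of $S$ by an extra $n^{O(1)}\zeta$ per update. This allows at most one extra update in Proposition~\ref{prop:learn}, and it is absorbed by the constant $14>5+6\sqrt2$ in Proposition~\ref{prop:model}.

\vskip4pt
\emph{Gradient-type updates.} We stop the bisection on the feasible side, so every iterate lies in $\cB$. The function $\Psi$ is $n^{O(1)}$-Lipschitz there. Errors therefore add a geometric series to the contraction in Proposition~\ref{prop:inner}. With enough inverse-polynomial accuracy in this loop, the final pair $(v,\tau')$ satisfies the equation in \eqref{eq:kkt} up to $\zeta$, and either $\tau'=\tau$ or $B(v,u)\ge\beta-\zeta$.

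\vskip4pt
\emph{The outer iterations.} Step 3 applies to the stored values of $u$, $w$, and $H$, and gives \eqref{eq:progress} with an extra term $n^{O(1)}\zeta$. There are $\tO(T)$ iterations. The slack in Step 4 preserves \eqref{eq:inv}, and the final bound increases by $n^{O(1)}\zeta$. For large $C'$, this is at most the term $n^{-C}$ in Theorem~\ref{thm:center}.

\vskip4pt
Each randomized subroutine uses fresh randomness on an input that is already fixed. There are polynomially many calls, so a union bound gives the stated success probability.

\end{document}
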